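# Converting Any Active Learner to Use a Weak Labeler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak labeler supplies free but unreliable labels alongside a costly strong labeler. Existing guarantees for using one are tied to particular algorithms. We show that the saving does not depend on the algorithm. Suppose the weak labeler errs with probability at most $\eta$ at every point. Take any active learner for a class $\mathcal H$ that reads $N$ labels from a pool of size $n$ when labels are flipped with probability $1/4$. Its output distribution can be reproduced, to any accuracy, with
$$O\big(\eta N\log n+\sqrt{N\log|\mathcal H|}\big)$$
strong labels. This is optimal up to the factor $\log n$. The conversion may read a long stream of weakly labeled examples. For learners that retrain between blocks, we give a second conversion that uses only the learner's own examples, each labeled at most once by each labeler. It preserves every guarantee of sufficiently high confidence and sends an $O(\eta)$ fraction of the queries to the strong labeler. Both conversions take exponential time, and we prove that this is unavoidable with black-box access to the learner.

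## 1 Introduction

An active learner chooses which examples to have labeled, in the hope of reaching a given accuracy with few labels. It often has a second source of labels, such as a pre-trained model or a novice annotator. This *weak* labeler costs nothing but may disagree with the *strong* labeler that defines the task.

Zhang and Chaudhuri (2015) exploit a weak labeler by training a difference classifier that predicts where the two labelers disagree. Chen et al. (2022) use a doubly robust loss estimator instead. Where Active Cover (Huang et al., 2015) would buy $N$ labels, their algorithm WL-AC buys about $\kappa\eta N+\sqrt{\kappa N}$, plus further terms. Here $\eta$ is the weak labeler's largest conditional error and $\kappa$ measures how much that error varies. They propose their template as a way to convert any active learning strategy, but they analyze it only for Active Cover.

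That analysis uses the fact that Active Cover sees its labels only through averages of losses. A general learner may choose each query from individual earlier labels, and it may train by an arbitrary procedure. It need not have any loss estimate whose variance could be reduced. So it has been unclear whether the saving of a factor $\eta$ belongs to one algorithm or to all of them.

We show that it belongs to all learners, provided their cost is measured under random label flips. **(1)** A learner that works in blocks, with any training procedure, can be converted on its own examples. The number of strong labels is proportional to the sum of the weak labeler's error bounds over the queried points (Section 4.1). **(2)** Every learner, however adaptive, can be simulated with $O(\eta N\log n+\sqrt{N\log|\mathcal H|})$ strong labels. Here $N$ is its cost on the distribution at hand, so any advantage it has on benign problems is kept (Section 4.2). **(3)** Both terms are necessary. So are the label flips, the pointwise error bound and, for black-box conversions, exponential time (Section 4.3).

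Our results concern label complexity and do not give a practical method. Appendix A discusses related work, including results in query complexity that are close to one of our lemmas.

## 2 Preliminaries

Let $\mathcal H$ be a finite class of at least two binary classifiers on a standard Borel space $\mathcal X$, and let $d=\ln|\mathcal H|$. Triples $(X,W,Y)$ are drawn independently from an unknown distribution $P$. Here $W\in\{0,1\}$ is the weak label and $Y\in\{0,1\}$ is the strong label. The risk of $h$ is $\operatorname{err}(h)=P(h(X)\ne Y)$, and $h^*$ minimizes it over $\mathcal H$.

**Weak labeling oracle.** Write $e(x)=P(W\ne Y\mid X=x)$. The two labels may be dependent given $X$.

**Assumption 2.1.** A function $\eta(x)\in(0,1]$ with $e(x)\le\eta(x)$ is known. We write $\eta=\sup_x\eta(x)$.

Corollary 4.2 replaces this knowledge by the ratio assumption of Chen et al.

**Base learners.** A *base learner* $A$ receives a pool $X_1,\dots,X_n$ and an independent seed $\omega$. It reads labels adaptively, each at most once, and returns a member of $\mathcal H$. For a fixed pool and seed it is a decision tree $\mathsf T(X,\omega)$ on $n$ bits. We assume only that this tree is a measurable function of the pool and seed. Streaming learners with horizon $n$ are a special case.

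**Definition 2.1.** A *block learner* is a base learner that, for a fixed pool and seed, passes through states $g_1,\dots,g_M$ in a finite set $\mathcal G$. In block $m$ it reads a set $S_m$ of new labels, determined by $g_1,\dots,g_{m-1}$. It then computes $g_m$ by an arbitrary rule from all labels read so far. Its output is determined by the *trajectory* $(g_1,\dots,g_M)$. We write $D=M\ln|\mathcal G|$ and $S=\bigcup_m S_m$.

When the current model selects the next batch, as in uncertainty sampling, we have $\mathcal G=\mathcal H$ and $D=Md$.

**Protocol and goal of the problem.** A converted learner sees the pairs $(X_t,W_t)$ for free and pays one unit for each $Y_t$ it requests. No example is labeled twice.

Fix $\gamma\in(0,1/4]$ and let $\beta=1-2\gamma$. Let $P_\gamma$ be the law of $(X,\tilde Y)$, where $\tilde Y$ is $Y$ flipped independently with probability $\gamma$. Our goal is to match the behavior of $A$ under $P_\gamma$ with few strong labels.

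Flipping leaves $h^*$ and all disagreement probabilities unchanged, and it multiplies excess risks by $\beta\ge1/2$. Hence an $\epsilon$-optimal classifier for $P_\gamma$ is $2\epsilon$-optimal for $P$. Conditions that bound disagreement with $h^*$ in terms of excess risk, such as those of Massart and Tsybakov, also carry over up to constants.

**Other notations.** $\Pr_A$ refers to a run of $A$ under $P_\gamma$. We write $\mathrm{TV}$ for total variation distance and $H$ for entropy in nats. All implicit constants are universal.

## 3 WL-Block and WL-Tree: Templates for Converting a Learner

Consider a block learner with its pool and seed fixed. For a partial trajectory $v=(g_1,\dots,g_m)$, let $f_v(y)$ indicate that the label vector $y\in\{0,1\}^n$ produces $v$. The multilinear extension of $f_v$ is
$$F_v(z)=\sum_{y}f_v(y)\prod_{i=1}^n z_i^{y_i}(1-z_i)^{1-y_i},\qquad z\in\mathbb R^n.$$
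It depends only on the coordinates read along $v$. Moreover $F_\emptyset=1$ and $\sum_{g}F_{vg}=F_v$.

> **Algorithm 1: WL-Block**
>
> **Input:** a block learner $A$ and query rates $\rho(x)\in(0,1]$.
>
> Start with the empty trajectory $v$. For $m=1,\dots,M$:
>
> 1. *Data collection.* For each $i$ that $A$ would query after $v$, draw $Q_i\sim\mathrm{Bernoulli}(\rho(X_i))$ and buy $Y_i$ if $Q_i=1$. Set
> $$\hat Y_i=W_i+\frac{Q_i}{\rho(X_i)}(Y_i-W_i),\qquad \hat z_i=\gamma+\beta\hat Y_i.$$
> 2. *State update.* Append $g\in\mathcal G$ to $v$ with probability proportional to $\max\{F_{vg}(\hat z),0\}$.
>
> Return the output that $A$ associates with $v$.

If $A$ is a streaming learner, then WL-Block runs online on the same stream. The second template always runs online, and Appendix C gives it in full.

> **Algorithm 2: WL-Tree (sketch)**
>
> 1. Using unlabeled data, partition $\mathcal X$ into cells so fine that $A$ rarely distinguishes points of the same cell.
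> 2. Draw a pool and a seed. Estimate the mean weak label in the cell of each pool point.
> 3. For each such cell, set up a coin whose mean is proportional to the weak labeler's bias there. One flip costs $O(1/\eta)$ strong labels.
> 4. Working from the leaves of $\mathsf T(X,\omega)$ to its root, merge the programs of each node's two children into one program that flips these coins.
> 5. Run the program of the root.

The templates rest on three ideas.

**❶ Correct the whole learner.** The estimate $\hat Y_i$ is the doubly robust one of Chen et al. (2022), which follows Wei et al. (2020). We insert it into the polynomial that gives the probability of each trajectory. The result is unbiased but can be negative. Hypercontractivity shows that it is rarely large on a trajectory that is unlikely for $A$.

**❷ Pay for a label only when the rest of the run depends on it.** Suppose both continuations after a label have been converted already. We combine them with one extra coin flip. This flip is made with probability proportional to the distance between their transcripts, and it is postponed until they start to differ.

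**❸ The cost bounds itself.** The squared distances in ❷ are controlled by the entropy of the final transcript. A transcript with $q$ flips has entropy $O(d+q\log n)$. For constant $\gamma$ this gives $q^2\lesssim\eta^2N(d+q\log n)$, which we solve for $q$.

## 4 Theoretical guarantees

### 4.1 Generalization guarantees on the learner's own examples

**Theorem 4.1.** Let $A$ be a block learner and let $\lambda\in(0,1]$. Put $\sigma=\lambda\gamma^2$ if $\lambda<1$, and $\sigma=\gamma/2$ if $\lambda=1$. Run WL-Block with $\rho(x)=\min\{1,2\eta(x)/\sigma\}$. Then every event $B$ determined by the pool, seed and trajectory satisfies
$$\Pr\nolimits_{\text{WL-Block}}[B]\le\big(e^{\lambda D}\Pr\nolimits_A[B]\big)^{1/(1+\lambda)}.$$
In particular, the two output distributions are within total variation distance $\lambda(D+1)$.

**Corollary 4.1.** Suppose that under $P_\gamma$, with probability at least $1-\delta^2e^{-D}$, the learner $A$ has excess risk at most $\epsilon$ and $\sum_{i\in S}\eta(X_i)\le K$. Run WL-Block with $\lambda=1$. With probability at least $1-2\delta$, it has excess risk at most $2\epsilon$ under $P$ and buys at most
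$$8K/\gamma+\ln(1/\delta)$$
strong labels.

**Discussion.** If $A$ reads at most $N$ labels, we can take $K=\eta N$. The value of $K$ can be much smaller, since it involves the weak labeler only where $A$ queries.

The confidence requirement is mild for the usual bounds, which are linear in $d+\ln(1/\delta)$. When $\mathcal G=\mathcal H$, it multiplies such a bound by at most $M+1$.

### 4.2 Label complexity for arbitrary learners

**Theorem 4.2.** Let $A$ be any base learner and let $\delta\in(0,1)$. Let $N\ge1$ bound the expected number of labels that $A$ reads under $P_\gamma$. WL-Tree halts almost surely, and its output is within total variation distance $\delta$ of the output of $A$ under $P_\gamma$. Its expected number of strong labels is
$$O\!\left(\frac{\eta N\ln(2n)}{\gamma}+\sqrt{\frac{dN}{\gamma}}\right).$$

The algorithm does not need to know $N$. The accuracy $\delta$ affects the number of free examples it reads, but not the bound on strong labels.

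**Remark 4.1.** If $P(W=1\mid X=x)\in[\gamma,1-\gamma]$ for all $x$, no flipping is needed. Theorem 4.2 then also holds with $P$ in place of $P_\gamma$.

Let $\bar e=\mathbb E\,e(X)$. Chen et al. assume a known bound $\kappa$ on the ratio of any two conditional errors. Applied to all of $\mathcal X$, this implies $\sup_x e(x)\le\kappa\bar e$.

**Corollary 4.2 (Unknown accuracy).** Let $\gamma=1/4$ and $\delta\le1/2$. In place of Assumption 2.1, suppose that $\sup_xe(x)\le\kappa\bar e$, with $\kappa\ge 1$ and $N$ known. There is a pilot phase that succeeds with probability at least $1-\delta$. On that event the output guarantee of Theorem 4.2 holds, and the expected number of strong labels is
$$O\!\left(\kappa\bar eN\ln(2n)+\sqrt{\kappa N\ln(2n)\ln(1/\delta)}+\sqrt{dN}\right).$$

**Comparison with WL-AC.** Up to logarithms, the first two terms have the form that Chen et al. obtain for one block of Active Cover. Here they hold for every learner. The differences are that our $N$ is measured under $P_\gamma$ and that our conversion is not efficient.

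### 4.3 Lower bounds and further discussion

In this subsection $\gamma=1/4$. Call $1/2-\mathbb E\operatorname{err}(\hat h)$ the *gain* of an algorithm with output $\hat h$, where the risk is measured under $P$.

**Theorem 4.3.** Let $1\le k\le N$ be integers and let $\eta\le1/4$. There are a class of size $2^k$, a passive learner $A$ that reads $N$ labels, and a family of distributions with $e(x)=\eta$, with the following property. If an algorithm attains half the gain of $A$ on every member of the family, then on some member it buys at least
$$\tfrac1{1200}\max\{\eta N,\sqrt{kN}\}$$
strong labels in expectation.

So Theorem 4.2 is optimal up to the factor $\ln(2n)$ on its first term. The same family shows that the cost $O(\eta N)$ in Corollary 4.1 is optimal (Remark D.1).

A *wrapper* is an algorithm whose only access to $A$ is to run it on pools and labels of the wrapper's choice.

**Theorem 4.4.** Let $\eta\le1/4$ and $u=e^{-\eta^2N/32}$. There is a random triple $(P,A,c)$ with $e(x)=\eta$, where $A$ is a passive learner that reads $N$ labels and $\mathcal H=\{h_0,h_1\}$, such that:

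- $A$ returns $h_c$ with probability at least $1-2u$;
- every wrapper with at most $N/32$ strong labels and $R$ runs of $A$ returns $h_c$ with probability at most $1/2+(R+1)u$.

A wrapper that works for all learners therefore saves only a constant factor, unless it makes $e^{\Omega(\eta^2N)}$ runs.

**Proposition 4.1.**
(a) For every $\eta$, a learner that reads $N$ *unflipped* labels can require $\Omega(N)$ strong labels to match.
(b) A learner that reads $N$ labels under $P_{1/4}$ can require $\Omega(N/\ln N)$ strong labels to match, even though $\bar eN=O(\ln N)$ and $d=O(\ln N)$.

By (a), some noise in the reference problem is needed. By (b), $\eta$ cannot be replaced by the average error.

## 5 Conclusions

For learners run under constant label noise, a weak labeler of error $\eta$ reduces the cost from $N$ to about $\eta N+\sqrt{dN}$. No general conversion does better.

Two questions remain open. First, our bounds differ by a factor $\log n$. Second, we have no useful bound on the length of the stream that WL-Tree reads. WL-Block needs no extra examples, but its optimal rate requires blocks and high confidence. We do not know whether Theorem 4.2 can be achieved on the learner's own pool.

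## Appendix A: Related works

Zhang and Chaudhuri (2015) and Chen et al. (2022) are the closest works on weak labelers. Prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic and Candès, 2024) apply the same correction to means and M-estimators. Each of these works analyzes a specified procedure.

The closest technical work compares noisy and exact queries. Ben-David and Blais (2020) conjectured that, for computing a partial Boolean function, $N$ queries of bias $\theta$ can be replaced by $O(\theta^2N\log n)$ exact queries. Pednekar and Podder (2026) proved this. Our Proposition C.1 is a statement of the same kind, and we claim no novelty for its Boolean case. We prove it directly because we need exact sampling, arbitrary coin means, long outputs and a cost bound for each input. That long outputs cost more was shown by Gavinsky et al. (2019), whose example underlies the term $\sqrt{kN}$ in Theorem 4.3.

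We also use several known tools. Programs are described in the sequence form of Koller et al. (1994). Combining Pinsker's inequality with Cauchy–Schwarz along a tree is familiar from protocol compression (Barak et al., 2013). Hanneke and Yang (2015) use fine partitions to imitate repeated queries. Lemma B.2 is the standard tensorization of hypercontractivity, and Lemma D.1 uses Assouad's method.

## Appendix B: Generalization guarantees and their analysis

We draw $Q_i$ in advance for all $i\le n$, so that the whole vector $\hat z$ is defined. The algorithm looks only at the coordinates it selects.

### B.1 Variance of the corrected labels

The variance of $\hat Y_i$ includes that of $Y_i$, which need not be small. We remove it by conditioning on an auxiliary bit $Z_i$, used only in the analysis.

Let $y^*(x)$ be a most likely value of $Y$ given $X=x$. Set $Z_i=Y_i$ if $\rho(X_i)=1$ or $W_i=Y_i$. Otherwise set $Z_i=y^*(X_i)$.

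**Lemma B.1.** Condition on $(X,Z,\omega)$. The flipped labels $\tilde Y_i$ are independent, with means $p_i\in[\gamma,1-\gamma]$. The $\hat z_i$ are independent, with the same means $p_i$ and with variance at most $\sigma$.

*Proof.* Independence holds because $Z_i$ depends only on the $i$th triple. Averaging over $Q_i$ turns $\hat Y_i$ into $Y_i$, so both means equal $\gamma+\beta\,\mathbb E[Y_i\mid X_i,Z_i]$.

Write $\rho=\rho(X_i)$. If $\rho=1$, then $\hat Y_i=Z_i$ and the variance is zero. Suppose $\rho<1$. When $W_i=Y_i$ we again have $\hat Y_i=Z_i$. When $W_i\ne Y_i$,
$$\mathbb E_{Q_i}(\hat Y_i-Z_i)^2=(Y_i-Z_i)^2+1/\rho-1\le1/\rho.$$
A disagreement forces $Z_i=y^*(X_i)$, and this value of $Z_i$ has probability at least $1/2$ given $X_i$. Hence $\Pr[W_i\ne Y_i\mid X_i,Z_i]\le2\eta(X_i)$. The conditional variance of $\hat z_i$ is therefore at most $2\eta(X_i)/\rho=\sigma$. ∎

### B.2 A hypercontractive bound

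**Lemma B.2.** Let $r=1+\lambda$, and let $F$ be a real multilinear polynomial. Conditionally on $(X,Z,\omega)$,
$$\|F(\hat z)\|_2\le\|F(\tilde Y)\|_r.$$

*Proof.* First let $n=1$, so that $F$ is affine with some slope $s$. Then $\mathbb EF(\hat z)^2\le F(p)^2+\sigma s^2$.

If $\lambda=1$, then $\sigma=\gamma/2\le p(1-p)$, so this is at most $\mathbb EF(\tilde Y)^2$.

If $\lambda<1$, we use the two-point inequality of Bonami (1970). For real $a,b$ and $1\le r\le2$, it states that
$$\big(a^2+(r-1)b^2\big)^{r/2}\le\tfrac12|a+b|^r+\tfrac12|a-b|^r.$$
Taking $a=F(p)$ and $b=\gamma s$ gives
$$\|F(\hat z)\|_2^r\le\tfrac12|F(p+\gamma)|^r+\tfrac12|F(p-\gamma)|^r\le(1-p)|F(0)|^r+p|F(1)|^r.$$
The last step uses the convexity of $|F|^r$ and the fact that $p\pm\gamma\in[0,1]$.

For general $n$, take $\hat z$ and $\tilde Y$ independent, and write $\hat z'=(\hat z_2,\dots,\hat z_n)$. The case $n=1$ and Minkowski's integral inequality, valid since $r\le2$, give
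$$\|F(\hat z)\|_2\le\Big\|\,\|F(\tilde Y_1,\hat z')\|_{L^r(\tilde Y_1)}\Big\|_{L^2(\hat z')}\le\Big\|\,\|F(\tilde Y_1,\hat z')\|_{L^2(\hat z')}\Big\|_{L^r(\tilde Y_1)}.$$
Apply induction to the inner norm. ∎

### B.3 Main results and their analysis

*Proof of Theorem 4.1.* Fix the pool, the seed and $\hat z$. We claim that WL-Block reaches a partial trajectory $v$ with probability at most $[F_v(\hat z)]_+$. This holds for the empty trajectory. If $v$ is reached, then $F_v(\hat z)>0$, and the normalizer of the next update satisfies
$$\sum_g[F_{vg}(\hat z)]_+\ge\sum_gF_{vg}(\hat z)=F_v(\hat z).$$
So the update is well defined, and it selects $g$ with probability at most $[F_{vg}(\hat z)]_+/F_v(\hat z)$. The claim follows by induction.

Now condition only on $(X,Z,\omega)$. Let $\nu_v=\mathbb E f_v(\tilde Y)$ be the probability that $A$ follows the full trajectory $v$. Since $f_v$ is an indicator, Lemma B.2 shows that WL-Block follows $v$ with probability at most
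$$\mathbb E[F_v(\hat z)]_+\le\|F_v(\hat z)\|_2\le\nu_v^{1/r}.$$
There are at most $e^D$ trajectories, so Hölder's inequality gives
$$\sum_{v\in B}\nu_v^{1/r}\le\Big(e^{\lambda D}\sum_{v\in B}\nu_v\Big)^{1/r}.$$
Averaging over $(X,Z,\omega)$ with Jensen's inequality proves the first statement.

For the second, note that $x^{1/(1+\lambda)}\le x+\lambda$ by the weighted AM–GM inequality. Hence
$$\Pr\nolimits_{\text{WL-Block}}[B]-\lambda D\le e^{-\lambda D}\Pr\nolimits_{\text{WL-Block}}[B]\le\Pr\nolimits_A[B]+\lambda.\qquad∎$$

*Proof of Corollary 4.1.* Let $B$ be the event that the excess risk under $P_\gamma$ exceeds $\epsilon$ or that $\sum_{i\in S}\eta(X_i)>K$. By Theorem 4.1, $B$ has probability at most $\delta$ under WL-Block.

Each index is selected before its $Q_i$ is examined, and $\mathbb Ee^{Q_i}\le e^{2\rho(X_i)}$. So $\exp\sum_i(Q_i-2\rho(X_i))$, with the sum over the indices selected so far, is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
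$$\sum_{i\in S}Q_i\le2\sum_{i\in S}\rho(X_i)+\ln(1/\delta).$$
Finally, $\rho(x)\le4\eta(x)/\gamma$. ∎

## Appendix C: Label complexity and its analysis

### C.1 Coin programs

There are $n$ coins with unknown means $b\in[-1,1]^n$. Each flip of coin $i$ returns an independent sign $s$ with probability $(1+sb_i)/2$.

A *program* is a randomized procedure that makes a bounded number of flips and then outputs some $h\in\mathcal H$. Each flip carries a tag $t\in[n]$, used only for bookkeeping. An *action* is a tagged flip $(t,i)$ or an output. A *history* is a sequence of triples $(t,i,s)$, and a *transcript* is a history followed by an output. The probabilities of the next action depend only on the history.

For a history or transcript $v$, let $\phi(v)$ be the product of the program's action probabilities along $v$. Let $\phi(v;\alpha)$ be that product extended by a next action $\alpha$. Then
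$$\phi(\emptyset)=1,\qquad\phi(v)=\sum_\alpha\phi(v;\alpha).$$
The program reaches $v$ with probability $\phi(v)\ell_b(v)$, where $\ell_b(v)$ is the product of $(1+sb_i)/2$ over the flips in $v$. The function $\phi$ does not depend on $b$.

**Lemma C.1 (Merging).** Take two programs that do not use the tag $t$, with transcript laws $P_0$ and $P_1$. Let $i\in[n]$ and $0<\theta\le\min\{a,1-a\}$. There is a program that makes the flip $(t,i)$ at most once and satisfies the following for every $b$.

1. Deleting that flip leaves a transcript with law $(1-p)P_0+pP_1$, where $p=a+\theta b_i$.
2. The flip is made with probability $2\theta\,\mathrm{TV}(P_0,P_1)$.

*Proof.* Let $\phi_0,\phi_1$ describe the two programs. Put $\bar\phi=(1-a)\phi_0+a\phi_1$ and $\Delta=\phi_1-\phi_0$. For $s=\pm1$, define
$$U=\bar\phi-\theta|\Delta|,\qquad V_s=\theta(|\Delta|+s\Delta),\qquad J(v)=\theta\Big(\sum_\alpha|\Delta(v;\alpha)|-|\Delta(v)|\Big).$$
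All three are nonnegative. For $U$ this follows from the bound on $\theta$, and for $J$ from the triangle inequality. Since $\bar\phi$ and $\Delta$ are additive over actions,
$$U(v)=J(v)+\sum_\alpha U(v;\alpha),\qquad V_s(v)+J(v)=\sum_\alpha V_s(v;\alpha).\tag{1}$$

We now define the new program. Let $v$ be its history with the extra flip deleted.

- If the extra flip has not been made, make it with probability $J(v)/U(v)$, and take action $\alpha$ with probability $U(v;\alpha)/U(v)$.
- If it has returned $s$, now or earlier, take action $\alpha$ with probability $V_s(v;\alpha)/(V_s(v)+J(v))$.

By (1), these are probability distributions. We claim that the program arrives at $v$ without the extra flip with probability $U(v)\ell_b(v)$. We also claim that it arrives having already seen $s$ with probability $\frac{1+sb_i}2V_s(v)\ell_b(v)$.

Both claims hold at the empty history, because $\Delta(\emptyset)=0$. Suppose they hold at $v$. Action $\alpha$ is then taken without the extra flip with probability $U(v;\alpha)\ell_b(v)$. After the opportunity to flip at $v$, the probability of being at $v$ and having seen $s$ is $\frac{1+sb_i}2(V_s(v)+J(v))\ell_b(v)$. So $\alpha$ is taken in that state with probability $\frac{1+sb_i}2V_s(v;\alpha)\ell_b(v)$. This proves the claims by induction. It also shows that a state with zero denominator is never reached.

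Summing over the three cases, a transcript $T$ has probability
$$\big(U+\theta|\Delta|+\theta b_i\Delta\big)(T)\,\ell_b(T)=(1-p)P_0(T)+pP_1(T).$$
The extra flip is omitted with probability $\sum_TU(T)\ell_b(T)=1-2\theta\,\mathrm{TV}(P_0,P_1)$. ∎

### C.2 Converting a decision tree

**Proposition C.1.** Let $a\in[\gamma,1-\gamma]^n$ and $0<\theta\le\gamma/2$. Consider a decision tree with outputs in $\mathcal H$ that reads independent bits with means $p_i=a_i+\theta b_i$, each at most once. There is a program, not depending on $b$, that has the same output law for every $b$. If the tree reads $N_b$ bits in expectation, then the program's expected number of flips is at most
$$\frac{16\theta^2N_b\ln(2n)}{\gamma}+4\theta\sqrt{\frac{dN_b}{\gamma}}.$$

*Proof.* At a leaf, use the program that outputs the leaf's hypothesis. At a node $u$ of depth $t-1$ that reads bit $i$, apply Lemma C.1 to the programs of its children $u0$ and $u1$, with tag $t$ and $a=a_i$. By induction, each node's program has the output law of its subtree.

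Fix $b$, and let $T_u$ be the transcript of the program at $u$. For an internal node, let $\pi_u$ be the probability that the tree reaches $u$. Let $\tau_u$ be the total variation distance between $T_{u0}$ and $T_{u1}$. Then $\sum_u\pi_u=N_b$. Unrolling Lemma C.1 shows that the root's expected number of flips is
$$q=2\theta\sum_u\pi_u\tau_u.\tag{2}$$

Let $y\sim\mathrm{Bernoulli}(p)$ be the bit read at $u$. Deleting a tagged flip is a function of the transcript, so it cannot increase entropy. Hence
$$H(T_u)\ge H(T_{uy})=(1-p)H(T_{u0})+pH(T_{u1})+I(y;T_{uy}).$$
The laws of $T_{u0}$ and $T_{u1}$ are at distances $p\tau_u$ and $(1-p)\tau_u$ from their mixture. Since $p\in[\gamma/2,1-\gamma/2]$, Pinsker's inequality gives
$$I(y;T_{uy})\ge2p(1-p)\tau_u^2\ge\gamma\tau_u^2/2.$$
Leaves have zero entropy, so summing down the tree gives
$$\frac\gamma2\sum_u\pi_u\tau_u^2\le H(T_{\rm root}).\tag{3}$$

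To bound this entropy, give a transcript with $j$ flips the weight $(2|\mathcal H|)^{-1}(4n^2)^{-j}$. There are at most $|\mathcal H|(2n^2)^j$ such transcripts, so the weights sum to at most one. Gibbs' inequality and $d\ge\ln2$ give
$$H(T_{\rm root})\le2d+2q\ln(2n).\tag{4}$$

Applying Cauchy–Schwarz to (2), and then (3) and (4), we obtain
$$q^2\le4\theta^2N_b\sum_u\pi_u\tau_u^2\le\frac{16\theta^2N_b}{\gamma}\big(d+q\ln(2n)\big).$$
The result follows because $q^2\le xq+x'$ implies $q\le x+\sqrt{x'}$. ∎

### C.3 Coins from strong labels

We use Theorem 1 of Huber (2016). Let $C>1$ and $\varepsilon\in(0,1)$. There is an algorithm that, given independent Bernoulli$(p)$ bits with unknown $p\le(1-\varepsilon)/C$, returns an exact Bernoulli$(Cp)$ bit. It uses at most $9.5C/\varepsilon$ input bits in expectation.

**Lemma C.2.** Let $\eta<1/2$, and let $E\subseteq\mathcal X$ have positive probability. One can generate a sign with mean $\mathbb E[Y-W\mid X\in E]/(2\eta)$ from at most $9.5/\eta$ strong labels in expectation.

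*Proof.* For $s=\pm1$, let $e_s=P(Y-W=s\mid X\in E)$, which is at most $\eta$. Waiting for the next example in $E$ and buying its label yields a Bernoulli$(e_s)$ bit.

Choose $s$ uniformly, and apply Huber's algorithm with $C=1/(2\eta)$ and $\varepsilon=1/2$. Return $s$ if it outputs 1, and $-s$ otherwise. The mean is $(e_{+1}-e_{-1})/(2\eta)$. ∎

### C.4 Main results and their analysis

*Proof of Theorem 4.2.* Put $\zeta=\delta/(3n)$. Every step below uses fresh examples from the stream.

**Step 1: the partition.** Fix an increasing sequence of finite partitions that generates the $\sigma$-algebra of $\mathcal X$. Given a pool $X$ and the $j$th partition, draw each $X_i'$ independently from the marginal conditioned on the cell of $X_i$. Then $X'$ is also an i.i.d. pool. Define
$$\varepsilon_j=\Pr[\mathsf T(X,\omega)\ne\mathsf T(X',\omega)]=1-\mathbb E\sum_{\mathsf t}\Pr[\mathsf T(X,\omega)=\mathsf t\mid\text{cells},\omega]^2.$$
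There are finitely many trees $\mathsf t$, so martingale convergence gives $\varepsilon_j\to0$.

For $j=1,2,\dots$, estimate $\varepsilon_j$ from unlabeled data to within $\zeta/3$, with failure probability $\zeta2^{-j}$. Stop at the first index $\hat\jmath$ whose estimate is at most $2\zeta/3$. This happens almost surely, because for all large $j$ the independent tests pass with probability at least $1/2$. With probability at least $1-\zeta$ we have $\varepsilon_{\hat\jmath}\le\zeta$. Hence $\mathbb E\varepsilon_{\hat\jmath}\le2\zeta$.

**Step 2: the simulation.** Draw $X$ and $\omega$, and let $E_i$ be the cell of $X_i$. Almost surely each $E_i$ has positive probability. Assume for now that $\eta\le\gamma/4$.

From weak labels, compute estimates $\hat w_i\in[0,1]$ of $w_i=P(W=1\mid X\in E_i)$ with $\mathbb E|\hat w_i-w_i|\le\zeta/n$. Set
$$a_i=\gamma+\beta\hat w_i,\qquad\theta=2\beta\eta,\qquad b_i=\mathbb E[Y-W\mid X\in E_i]/(2\eta).$$
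Run the program of Proposition C.1 for the tree $\mathsf T(X,\omega)$, using the coins of Lemma C.2.

**Step 3: correctness.** The output has the law of $\mathsf T(X,\omega)$ applied to independent bits $y_i$ with means $a_i+\theta b_i$.

Let $\tilde Y_i'$ be the flipped label of $X_i'$. Given the partition, $X$, $\omega$ and $\hat w$, these labels are independent with means $\gamma+\beta w_i+\theta b_i$. We can therefore couple $y$ with $\tilde Y'$ so that they differ with probability at most $\zeta$.

The trees for $X$ and $X'$ differ with probability at most $2\zeta$. So, except with probability $3\zeta\le\delta$, the run of $\mathsf T(X,\omega)$ on $y$ equals the run of $\mathsf T(X',\omega)$ on $\tilde Y'$. The latter is a run of $A$ under $P_\gamma$.

**Step 4: cost.** The same coupling gives $\mathbb EN_b\le N+3\zeta n\le2N$. Each flip costs at most $9.5/\eta$ strong labels in conditional expectation, and $\theta\le2\eta$. By Proposition C.1 and Jensen's inequality, the expected cost is at most
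$$\frac{9.5}{\eta}\left(\frac{128\eta^2N\ln(2n)}\gamma+8\eta\sqrt{\frac{2dN}\gamma}\right).$$

If $\eta>\gamma/4$, run $\mathsf T(X,\omega)$ directly. Answer a read of bit $i$ with the flipped strong label of the next example in $E_i$. Step 3 applies with $y=\tilde Y'$, and the cost is at most $2N\le8\eta N/\gamma$. ∎

For Remark 4.1, let $a_i$ be $\hat w_i$ clipped to $[\gamma,1-\gamma]$, take $\theta=2\eta$, and use unflipped labels throughout. The rest of the proof is unchanged.

*Proof of Corollary 4.2.* Buy $m$ strong labels, and let $K_0$ of them disagree with the weak label. Set
$$\hat\eta=\min\{1,\ \kappa(2K_0+8\ln(1/\delta))/m\}.$$
If $m\bar e\ge8\ln(1/\delta)$, the Chernoff bound gives $K_0\ge m\bar e/2$ with probability at least $1-\delta$. Otherwise $8\ln(1/\delta)/m$ already exceeds $\bar e$. In both cases $\hat\eta\ge\sup_xe(x)$ with probability at least $1-\delta$.

Also $\mathbb E\hat\eta\le\kappa(2\bar e+8\ln(1/\delta)/m)$. Conditioning on success at most doubles this bound. Apply Theorem 4.2 with $\hat\eta$, and take $m=\lceil\sqrt{\kappa N\ln(2n)\ln(1/\delta)}\rceil$. ∎

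## Appendix D: Lower bounds and their analysis

### D.1 A family of distributions

For $s\in\{0,1\}^k$ and $b\in(0,1]$, define $P_{s,b}$ as follows. The point $X$ is uniform on $[k]$, and $W$ is an independent fair bit. With probability $2\eta$ the label is *resampled*, meaning that $Y$ is a fresh bit equal to $s_X$ with probability $(1+b)/2$. Otherwise $Y=W$.

Then $e(x)=\eta$, and the free data carry no information about $s$. With each strong label we also tell the algorithm whether it was resampled, which can only help it.

Let $\mathcal H=\{0,1\}^k$, and define
$$\mathrm{adv}(h)=\frac1k\sum_x\big(2\cdot\mathbb 1[h(x)=s_x]-1\big).$$
Then $\operatorname{err}(h)=1/2-\eta b\,\mathrm{adv}(h)$, so the gain is proportional to the expected advantage.

**Lemma D.1.** Let $b\le1/2$ and let $s$ be uniform. An algorithm that buys $m$ strong labels in expectation satisfies
$$\mathbb E\,\mathrm{adv}\le\min\big\{2\eta m/k,\ b\sqrt{3\eta m/k}\big\}.$$

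*Proof.* Let $m_{s,x}$ be the expected number of queries at $x$ under $P_{s,b}$. Let $t_{s,x}$ be the total variation distance between the algorithm's views under $s$ and under $s$ with bit $x$ changed. The expected advantage is at most the average of $t_{s,x}$ over $s$ and $x$.

The two runs can be coupled until a query at $x$ is resampled, so $t_{s,x}\le2\eta m_{s,x}$. By the chain rule, their relative entropy is at most
$$2\eta m_{s,x}\,b\ln\frac{1+b}{1-b}\le6\eta b^2m_{s,x}.$$
Pinsker's inequality gives $t_{s,x}\le b\sqrt{3\eta m_{s,x}}$. The average of $m_{s,x}$ is $m/k$, and Jensen's inequality finishes the proof. ∎

**Lemma D.2.** Let $A$ take a majority vote at each point, with random tie-breaking, using $N\ge k$ flipped labels. If $\alpha=\eta b\le\sqrt{k/N}$, then $\mathbb E\,\mathrm{adv}\ge\frac\alpha{10}\sqrt{N/k}$ for every $s$.

*Proof.* A flipped label at $x$ equals $s_x$ with probability $(1+\alpha)/2$. Let $\ell=2j+1$ be the largest odd integer not exceeding $N/k$, so that $\ell\ge N/(3k)$. A majority of $\ell$ such labels has advantage
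$$\int_0^\alpha\ell\binom{2j}{j}4^{-j}(1-t^2)^j\,dt\ge\alpha\sqrt{\ell/8}.$$
Here we used $\ell\binom{2j}j4^{-j}\ge\sqrt{\ell/2}$ and $(1-t^2)^j\ge1-j\alpha^2\ge1/2$.

A binomial median is at least the floor of the mean. So $x$ receives at least $\ell$ labels with probability at least $1/2$. Majority vote over all of them is the Bayes rule for a uniform $s_x$, so it does at least as well as a vote over $\ell$ of them. By symmetry, its advantage does not depend on $s_x$. That advantage is therefore at least $\frac\alpha2\sqrt{N/(24k)}\ge\frac\alpha{10}\sqrt{N/k}$. ∎

### D.2 Main results and their analysis

*Proof of Theorem 4.3.* Take $b=\frac12\min\{1,\eta^{-1}\sqrt{k/N}\}$ and the learner of Lemma D.2. An algorithm with half its gain has expected advantage at least $\frac{\eta b}{20}\sqrt{N/k}$.

The second bound of Lemma D.1 gives $m\ge\eta N/1200$. This suffices when $\eta N\ge\sqrt{kN}$. Otherwise $b=1/2$, and the first bound gives $m\ge\sqrt{kN}/80$. ∎

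**Remark D.1.** Take $b\le1/2$, $\epsilon=\eta b/8$ and $\delta=1/20$. Majority vote is empirical risk minimization and uses one block. By Hoeffding's inequality and a union bound, it meets the hypothesis of Corollary 4.1 with $N=O(k/\epsilon^2)$. Any algorithm with the accuracy promised by that corollary has expected advantage at least $1/2$. By Lemma D.1, it buys at least $k/(12\eta b^2)=\Omega(\eta N)$ strong labels in expectation.

*Proof of Theorem 4.4.* Use $P_{s,1}$ with $k\ge N^2/u$, where $s$ and $c\in\{0,1\}$ are independent and uniform. Say that $N$ labeled examples *pass* if their points are distinct and at least $N/2+\eta N/4$ of their labels agree with $s$. The learner $A$ returns $h_c$ if its sample passes, and $h_0$ otherwise.

A flipped label agrees with $s$ with probability $1/2+\eta/2$. So the sample of $A$ fails with probability at most $N^2/k+e^{-\eta^2N/8}\le2u$.

Now run a wrapper in a dummy experiment where every call to $A$ returns $h_0$. Its output there is independent of $c$. Each strong label reveals a bit of $s$ with probability $2\eta$, and the unrevealed bits stay uniform given its view.

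The expected number of revealed bits is at most $\eta N/16$. By the Chernoff bound, more than $\eta N/8$ are revealed with probability at most $e^{-\eta N/48}\le u$. While at most $\eta N/8$ are revealed, a submitted sample passes with conditional probability at most
$$\Pr[\mathrm{Bin}(N,1/2)\ge N/2+\eta N/8]\le u.$$
The real and dummy experiments agree until some sample passes. They therefore differ with probability at most $(R+1)u$. ∎

*Proof of Proposition 4.1.* Let $X$ be uniform on $[k]$, with $k\ge4$. Let $\mathcal H$ consist of the indicators $h_j$ of single points, and let $W\equiv0$. Set $Y=0$ except at a hidden uniform point $j$, where $Y\sim\mathrm{Bernoulli}(\eta)$. Then $h_j$ is the unique best classifier.

Compare an algorithm that has a budget of $m$ queries with its run on all-zero answers. Averaged over $j$, the two runs differ with probability at most $\eta m/k$. So the algorithm returns $h_j$ with probability at most $(\eta m+1)/k$. An algorithm with success probability $3/4$ still has success probability $1/2$ when truncated at four times its expected cost. Its expected cost is therefore $\Omega(k/\eta)$.

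For (a), a passive learner with $N=\lceil3k/\eta\rceil$ unflipped labels sees a positive example, and hence finds $j$, with probability at least $1-e^{-3}$.

For (b), take $\eta=1$, so that $\bar e=1/k$. Under $P_{1/4}$, majority vote at each point finds $j$ with probability $0.9$ from $N=\Theta(k\ln k)$ labels. ∎
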